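\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\LC}{\mathcal L}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\title[DC decompositions without artificial kinks]{DC decompositions without artificial kinks: definable lower-$C^1$ functions are smooth plus convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Proximal methods for the problem
$$\min\{f(x)=\varphi(x)+g(x)-h(x)\colon x\in\R^n\},$$
with $\varphi$ of class $C^1$ and $g,h$ convex, have guarantees that depend on which of $g$ and $h$ is differentiable. We determine where these terms can be made $C^1$ when $f$ is locally Lipschitz and semi-algebraic, or definable in any o-minimal structure. There is a single decomposition $f=g-h$ into definable convex functions such that $h$ is $C^1$ on every open set where $f$ is lower-$C^1$, and $g$ is $C^1$ on every open set where $-f$ is lower-$C^1$. No decomposition is $C^1$ on larger open sets. In particular, a definable function is the sum of a $C^1$ function and a convex function if and only if it is lower-$C^1$, and every definable $C^1$ function is a difference of two convex $C^1$ functions. Both statements fail without definability. For our decomposition, DC criticality coincides with Clarke stationarity outside a set of codimension at least two, and this codimension is sharp. We apply the result to the proximal point algorithm for DC programs.
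\end{abstract}

\maketitle

\section{Introduction}\label{Sec:1}

Let $\R^n$ carry its usual inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $f:\R^n\to\R$ be locally Lipschitz. Many methods for minimizing $f$ assume that the problem is presented as
\begin{equation}
\min_{x\in\R^n}\ \{f(x)=\varphi(x)+g(x)-h(x)\},\tag{$P(\varphi,g,h)$}
\end{equation}
where $\varphi$ is $C^1$ and $g,h$ are convex. For $\varphi=0$ this is a DC (difference of convex) program. The model is used by Maing\'e and Moudafi \cite{MM}, by An and Nam \cite{AN}, and by Wu, Dinh, Jiao, Kim and Zhu \cite{W}, whose paper is our starting point.

What can be proved about such methods depends on which terms are differentiable. The case $h=0$ is the smooth plus convex model of Mine and Fukushima \cite{MF}. The boosted algorithms of \cite{AFV} and \cite[Section 3]{W} take $g$ and $h$ differentiable, and their linesearch can fail when $g$ is not \cite{AV}. The convergence theorem for the inertial algorithm in \cite[Section 4]{W} asks for a smooth $h$. When both $g$ and $h$ are nonsmooth, one only obtains \emph{critical points}, where $0\in\nabla\varphi(x)+\partial g(x)-\partial h(x)$. This notion depends on the decomposition (see \cite{PRA}): any point becomes critical if the same large kink is added to $g$ and $h$ there. One would therefore like to know, in terms of $f$ alone, which kinks of $g$ and $h$ are necessary.

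For $C^2$ terms the answer is classical. Rockafellar \cite{Ro} proved that a function is locally the sum of a $C^2$ function and a convex function exactly when it is lower-$C^2$; see \cite[Theorem 6]{KW} for a related statement with Lipschitz gradients. For $C^1$ terms the natural candidate is Spingarn's class of lower-$C^1$ functions \cite{Sp}, also known as approximately convex functions \cite{NLT,DG}. Here the analogue of Rockafellar's theorem is false, even in one variable (see \cite[Section 2.1]{CS} and Example~\ref{ex1}). Nor can a given DC decomposition always be smoothed: Pavlica \cite{Pav} constructed a DC function of class $C^1$ on $\R^2$ that is not a difference of two differentiable convex functions.

These counterexamples have infinitely many pieces. The convergence theory in \cite{AN,W} rests on the Kurdyka--\L ojasiewicz inequality, and its main examples are semi-algebraic or, more generally, definable in an o-minimal structure. For such functions of one variable, decompositions can be written down piece by piece; see \cite[Section 5]{KL}. We know of no result in the literature that settles the smoothness question in several variables.

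In this paper we settle it in every dimension and every o-minimal structure. Let $\Omega_+$ and $\Omega_-$ be the largest open sets on which $f$ and $-f$, respectively, are lower-$C^1$. Theorem~\ref{main} states that every locally Lipschitz definable $f$ can be written as
$$f=g-h,\qquad g,h\ \text{convex and definable},\qquad h\in C^1(\Omega_+),\quad g\in C^1(\Omega_-).$$
No decomposition has a component that is $C^1$ on a larger open set. Thus Rockafellar's theorem does have a $C^1$ counterpart for definable functions, and it holds globally. The definable objectives of the Mine--Fukushima model with finite $g$ are exactly the lower-$C^1$ ones, and every definable $C^1$ objective is a smooth DC program. Moreover, $\partial g-\partial h$ equals the Clarke subdifferential of $f$ outside a set of codimension at least two.

The proof has three parts. First, the Jacobian of any bounded definable map is dominated by the Hessian of a definable convex function. That function has kinks along whole hypersurfaces, however smooth $f$ may be. Second, when $f$ is lower-$C^1$, its large negative curvatures are \emph{negligible} compared with one fixed Jacobian of this kind. This is the central step. Third, the resulting slack allows us to damp the dominating function near each singular stratum until its kinks disappear.

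Section~\ref{Sec:2} collects the tools. The three parts of the proof occupy Sections~\ref{Sec:3}, \ref{Sec:4} and \ref{Sec:5}. Section~\ref{Sec:6} shows by examples that the theorem is sharp, Section~\ref{Sec:7} applies it to the proximal point algorithm, and Section~\ref{Sec:8} concludes.

\section{Preliminaries}\label{Sec:2}

We write $\partial$ and $\partial^C$ for the convex and Clarke subdifferentials, $DU$ for the Jacobian of a map $U$, and $\preceq$ for the semidefinite order. For a matrix $M$, $\|M\|$ is the operator norm and $|M|=(M^TM)^{1/2}$. A symmetric $M$ satisfies $\pm M\preceq|M|$. Since the square root is operator monotone,
\begin{equation}\label{loewner}
\|Mv\|\le\|Bv\|\ \text{ for all }v\quad\Longrightarrow\quad |M|\preceq|B|.
\end{equation}
Every nonempty bounded set $K\subset\R^n$ has a \emph{frame}: points $k_1,\dots,k_n\in K$ such that each point of $K$ is a linear combination of them with coefficients in $[-2,2]$. This is Auerbach's argument. Choose in $K$ a basis of its span whose volume is at least half the supremum, repeat points if necessary, and use Cramer's rule.

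We fix an o-minimal structure on the real field, for instance the semi-algebraic sets. The monotonicity theorem (with its uniformity in families), $C^k$ cell decomposition, definable choice and dimension theory are used freely; see \cite{vdD,DM}. The abbreviation \emph{a.e.} means outside a definable set with empty interior. Definable functions are $C^k$ a.e.\ for each $k$. After a permutation of coordinates, a $C^2$ cell of dimension $d$ is the graph of a $C^2$ map on an open subset of $\R^d$. By the monotonicity theorem, a definable function with $0<\sigma(t)\le t^2$ for small $t>0$ is $C^2$ for small $t>0$ and satisfies there
\begin{equation}\label{germ}
\sigma'>0,\qquad\sigma''>0,\qquad\sigma'(0+)=0.
\end{equation}

For an open set $O\subset\R^n$ and $t>0$, let $O_t$ be the compact set of all $x$ with $\|x\|\le1/t$ and $\dist(x,\R^n\setminus O)\ge t$. A map defined on a subset $W$ of $O$ is \emph{locally bounded on $O$} if it is bounded on each $W\cap O_t$.

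A \emph{Lipschitz cell} is a set which, after a permutation of coordinates, has the form
$$\{x\colon\alpha_k(x_1,\dots,x_{k-1})<x_k<\beta_k(x_1,\dots,x_{k-1}),\ k=1,\dots,n\}.$$
Here each $\alpha_k,\beta_k$ is identically infinite or is Lipschitz and definable, and $\alpha_k<\beta_k$ on the set given by the first $k-1$ conditions. The finite $\alpha_k,\beta_k$ extend to Lipschitz definable functions on $\R^{k-1}$ by McShane's formula.

\begin{proposition}\label{tools}
Let $O\subset\R^n$ be open and definable.
\begin{itemize}
\item[{\bf (a)}] \cite{Paw} Up to a nowhere dense set, $O$ is a finite union of Lipschitz cells contained in $O$. A $C^1$ function with bounded gradient on such a cell is Lipschitz.
\item[{\bf (b)}] \cite{DM,Es} The set $\R^n\setminus O$ is the zero set of a definable $C^2$ function on $\R^n$. Every finite definable open cover of $O$ has a subordinate definable $C^2$ partition of unity on $O$.
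\item[{\bf (c)}] \cite{Es} If $\Psi$ is definable and $C^1$ on $O$, and $\delta>0$ is definable and continuous on $O$, then some definable $C^2$ function $w$ satisfies $|\Psi-w|+\|\nabla\Psi-\nabla w\|\le\delta$ on $O$.
\end{itemize}
\end{proposition}

\begin{definition}
A function $F$ is \emph{lower-$C^k$} on an open set if near each point it has the form $F(x)=\max_{s\in S}F_s(x)$, where $S$ is compact and the derivatives of $F_s(x)$ in $x$ of order $0,\dots,k$ are jointly continuous in $(s,x)$.
\end{definition}

This class is preserved by sums, by products with nonnegative $C^k$ functions, and by $C^k$ changes of variables. It contains the finite convex functions. Lower-$C^1$ functions are Clarke regular, so $F$ is $C^1$ if both $F$ and $-F$ are lower-$C^1$; see \cite[Chapter 10]{RW}.

\begin{proposition}\label{lower}
Let $F$ be locally Lipschitz on an open set.
\begin{itemize}
\item[{\bf (a)}] \cite{Sp} $F$ is lower-$C^1$ if and only if, for each $\varepsilon>0$, every point has a neighborhood in which
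\begin{equation}\label{submon}
\langle p'-p,x'-x\rangle\ge-\varepsilon\|x'-x\|\quad\text{for all }p\in\partial^CF(x),\ p'\in\partial^CF(x').
\end{equation}
\item[{\bf (b)}] \cite{Ro} $F$ is lower-$C^2$ if and only if near every point $F+C\|\cdot\|^2$ is convex for some $C$.
\end{itemize}
\end{proposition}

Hence, for $k=1,2$, the largest open set on which a locally Lipschitz definable function is lower-$C^k$ is definable. We measure the kink of $F$ at $x$ in the direction $v$ by
$$[F](x;v)=F'(x;v)+F'(x;-v).$$
This is nonnegative for lower-$C^1$ functions. We end the section with three elementary lemmas.

\begin{lemma}\label{test}
Let $F$ be continuous and definable on an open convex set, with finite directional derivatives. Suppose that $\nabla^2F\succeq0$ a.e., and that $[F](x;\cdot)\ge0$ outside a definable set of dimension at most $n-2$. Then $F$ is convex.
\end{lemma}
\begin{proof}
Almost every line with a given direction meets the first exceptional set in finitely many points and misses the second. On such a line $F$ is piecewise convex with nonnegative kinks, hence convex. The claim follows by continuity.
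\end{proof}

\begin{lemma}\label{limit}
Let $D\subset\R^d$ be open, let $\phi:D\times(0,1)\to\R^m$ be definable, and suppose that $\phi_0(x)=\lim_{t\downarrow0}\phi(x,t)$ is finite for every $x$. Then $D_x\phi(x,t)\to D\phi_0(x)$ as $t\downarrow0$ for a.e.\ $x$.
\end{lemma}
\begin{proof}
We may assume that $m=1$ and $\phi_0=0$. For a.e.\ $x$, the function $\phi$ is $C^1$ near $(x,t)$ for all small $t$, and $\partial_i\phi(x,t)$ has a limit in $[-\infty,\infty]$. Suppose that this limit is nonzero on an open set. Definable choice and cell decomposition give a box $B$ and $c,t_0>0$ such that $\phi$ is $C^1$ and $|\partial_i\phi|\ge c$ on $B\times(0,t_0)$. By the mean value theorem this contradicts $\phi_0=0$.
\end{proof}

\begin{lemma}\label{tiny}
Let $\delta>0$ be definable on an open set $O$, with $1/\delta$ locally bounded on $O$. There is a definable $C^2$ function $\epsilon>0$ on $O$ with $\epsilon+\|\nabla\epsilon\|+\|\nabla^2\epsilon\|\le\delta$.
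\end{lemma}
\begin{proof}
Let $\alpha$ be a definable $C^2$ function with zero set $\R^n\setminus O$, and put $\theta=\alpha^2(1+\alpha^2)^{-1}(1+\|x\|^2)^{-1}$. For $t>0$ the set $\{\theta\ge t\}$ is compact in $O$, so
$$m(t)=\min\Big\{t,\ \inf_{\theta\ge t}\frac{\delta}{1+\|\nabla\theta\|+\|\nabla\theta\|^2+\|\nabla^2\theta\|}\Big\}$$
is positive and nondecreasing. Since $\psi(t)=t^2m(t)$ is definable and $o(t^2)$, the functions $\psi,\psi',\psi''$ are positive and increasing near $0$. There $\psi'(t)\le\psi(2t)/t=4t\,m(2t)$ and $\psi''(t)\le\psi'(2t)/t\le8m(4t)$. Hence $\epsilon=\psi(c\theta)$ works for a small constant $c>0$.
\end{proof}

\section{Convex majorants}\label{Sec:3}

Let $\LC_n$ be the set of Lipschitz convex definable functions on $\R^n$. The next proposition is only a tool, and gives no information on smoothness. We claim no novelty for its part {\bf (b)}, which is carried along in the induction. Kinks are compensated by a maximum as in \cite[Section 3]{PZ}, and the derivative bounds in {\sc Step 4} are of the type used in \cite{KP}.

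\begin{proposition}\label{dom}
The following hold for every $n$.
\begin{itemize}
\item[{\bf (a)}] If $U:\R^n\to\R^m$ is bounded and definable, then $|DU|\preceq\nabla^2G$ a.e.\ for some $G\in\LC_n$.
\item[{\bf (b)}] If $F:\R^n\to\R$ is Lipschitz and definable, then $F+G$ is convex for some $G\in\LC_n$.
\end{itemize}
\end{proposition}
\begin{proof}
The case $n=0$ is trivial. Assume both statements in dimension $n-1$.

{\sc Step 1}. \emph{If $F$ is $L$-Lipschitz and definable and $\nabla^2F\succeq0$ a.e., then $F+J$ is convex for some $J\in\LC_n$.}

By Proposition~\ref{tools}{\bf (a)}, $F$ is $C^2$ outside finitely many graphs $\Gamma=\{\ell=0\}$. Here $\ell(x)=x_k-\gamma(\hat x)$, where $\hat x$ lists the other coordinates and $\gamma$ is Lipschitz and definable. By induction $\ell=a-b$ with $a,b\in\LC_n$. Put
$$J_\Gamma=2\max\{a,b\}=|\ell|+a+b\in\LC_n.$$
Let $F_\Gamma(\hat x)$ be the value of $F$ at the point of $\Gamma$ over $\hat x$, so that $|F-F_\Gamma|\le L|\ell|$. For $x\in\Gamma$ outside a set of dimension at most $n-2$, both $\gamma$ and $F_\Gamma$ are differentiable at $\hat x$. At such points
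$$[F](x;v)\ge-2L|\langle\nabla\ell(x),v\rangle|\ge-L[J_\Gamma](x;v).$$
By Lemma~\ref{test} we can take $J=L\sum_\Gamma J_\Gamma$.

Thus {\bf (b)} follows from {\bf (a)} applied to $U=\nabla F$, and it remains to prove {\bf (a)}.

{\sc Step 2}. \emph{If $F$ is definable and $C^2$ on an open set $W$, with bounded gradient and $\nabla^2F\succeq0$, then $\nabla^2F\preceq\nabla^2G$ a.e.\ on $W$ for some $G\in\LC_n$.}

We may assume that $W$ is a Lipschitz cell, so that $F$ has a Lipschitz extension to $\overline W$. Define a Lipschitz retraction $r:\R^n\to\overline W$ recursively: $r_k(x)$ is the projection of $x_k$ onto the interval with endpoints $\alpha_k(r_1,\dots,r_{k-1})$ and $\beta_k(r_1,\dots,r_{k-1})$. Define $r^{k,-}$ and $r^{k,+}$ by the same recursion, except that the $k$th coordinate is set equal to the lower or upper endpoint, when this is finite.

Each $F\circ r^{k,\pm}$ is Lipschitz, definable and independent of $x_k$. By induction, adding one $G_0\in\LC_n$ makes all of them convex. At each point outside $W$, the map $r$ agrees with one of the $r^{k,\pm}$. Hence $\nabla^2(F\circ r+G_0)\succeq0$ a.e.\ on $\R^n$. Take $G=F\circ r+G_0+J$, with $J$ from {\sc Step 1}.

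{\sc Step 3}. \emph{Let $Y,c:W\to\R^l$ be bounded and definable on an open set $W$, with $Y$ of class $C^1$. Suppose that the last coordinate of $\omega=DY^Tc$ vanishes. Then there is a bounded definable map $V$ on $\R^n$, independent of $x_n$, such that $|\langle\omega,v\rangle|\le\|DVv\|$ for all $v$, a.e.\ on $W$.}

Write $x=(x',x_n)$. For a section $\zeta(x')=(x',\xi(x'))\in W$, the chain rule and $\omega_n=0$ give
\begin{equation}\label{section}
\omega_i(\zeta)=\langle c(\zeta),\partial_i(Y\circ\zeta)\rangle\qquad(i<n)
\end{equation}
wherever $\partial_i\xi$ exists.

We claim that $\omega(x',\cdot)$ is bounded for a.e.\ $x'$. Otherwise some $\omega_i(x',\cdot)$ is unbounded for all $x'$ in a segment parallel to the $i$th axis. Choose a definable family of sections $\zeta_M$ over this segment with $|\omega_i(\zeta_M)|\ge M$. By \eqref{section}, the integral of $\|\partial_i(Y\circ\zeta_M)\|$ over the segment tends to infinity with $M$. But each component of $Y\circ\zeta_M$ is uniformly bounded and has a uniformly bounded number of intervals of monotonicity. This contradiction proves the claim.

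Now choose definable sections $\zeta_1,\dots,\zeta_n$ such that the vectors $\omega(\zeta_j(x'))$ form a frame of the range of $\omega(x',\cdot)$ whenever that range is nonempty and bounded. By \eqref{section}, a large multiple of $(Y\circ\zeta_1,\dots,Y\circ\zeta_n)$, extended by zero, can be taken as $V$.

{\sc Step 4}. \emph{For each bounded definable $u:\R^n\to\R$ there are finitely many definable functions $F_l$, with gradients bounded a.e., such that $\|\nabla u\|\le C\max_l\|\nabla^2F_l\|$ a.e.}

Put $s_i=|\partial_iu|^{1/2}$. Take a nonempty closed nowhere dense definable set $Z$ outside which $u,s_1,\dots,s_n$ are $C^2$ and their pure second partial derivatives have locally constant sign. Put $\rho=\dist(\cdot,Z)$. Each of these functions is convex or concave on the coordinate segments of half-length $\rho(x)/2$ centered at $x$. Comparison with difference quotients gives $\|\nabla u\|\le C\rho^{-1}$, and then $\|\nabla s_i\|\le C\rho^{-3/2}$. Thus $m_i=\rho^{1/2}s_i$ is bounded and $\|\nabla m_i\|\le C\rho^{-1}$.

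The functions $\rho$, $\rho u$, $\rho m_i$, $\rho m_i^2$ therefore have bounded gradients. Let $\Lambda$ be the largest norm of their Hessians. We have a.e.
\begin{align*}
\nabla\partial_i(\rho u)-u\nabla\partial_i\rho&=(\partial_i\rho)\nabla u+\nabla(\rho\,\partial_iu),\\
\nabla^2(\rho m_i^2)-2m_i\nabla^2(\rho m_i)+m_i^2\nabla^2\rho&=2\rho\,\nabla m_i\nabla m_i^T.
\end{align*}
The second identity gives $\|\nabla(\rho\,\partial_iu)\|^2=4|\partial_iu|\,\rho\|\nabla m_i\|^2\le C\Lambda\|\nabla u\|$. Since $\|\nabla\rho\|=1$ a.e., some $i$ has $|\partial_i\rho|\ge n^{-1/2}$. The first identity then gives $n^{-1/2}\|\nabla u\|\le C\Lambda+(C\Lambda\|\nabla u\|)^{1/2}$, and the assertion follows.

{\sc Step 5}. Apply {\sc Step 4} to the components of $U$. A quadratic form is determined by its values on a fixed finite set of unit vectors. Hence $\{DU\ne0\}$ is covered a.e.\ by finitely many open definable sets $W$ with the following property. On $W$ the map $U$ is $C^1$, one function $F=\pm F_l$ is $C^2$, and for one unit vector $e$,
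$$0<\|DU\|+\|\nabla^2F\|\le C\langle\nabla^2Fe,e\rangle.$$
It suffices to treat one such $W$ and add the results. After a rotation, $e$ is the last coordinate vector.

Put $q=\partial_nF$ and $A=\nabla q\nabla q^T/\partial_nq\succeq0$. For each component $u$ of $Y=(U,\nabla F)$, the field
$$\omega^u=\nabla u-\frac{\partial_nu}{\partial_nq}\nabla q$$
satisfies the hypotheses of {\sc Step 3}. So there is a bounded definable $V$, independent of $x_n$, such that $B=|DV|$ satisfies $\sum_u\langle\omega^u,v\rangle^2\le\|Bv\|^2$ a.e.\ on $W$. By induction $B\preceq\nabla^2G_1$ a.e.\ for some $G_1\in\LC_n$. The rows of $\nabla^2F-A$ are among the $\omega^u$, so $\nabla^2F-A\succeq-B$ by \eqref{loewner}. Consequently
$$\nabla^2(F+2G_1)\succeq A+B\succeq0.$$

The last coordinate of $(A+B)v$ equals $\langle\nabla q,v\rangle$. Hence $|\langle\nabla q,v\rangle|$, then $\|Av\|$, and then $\|Bv\|$ are at most a constant times $\|(A+B)v\|$. Also $\|DUv\|\le C|\langle\nabla q,v\rangle|+\|Bv\|$. By \eqref{loewner}, $|DU|\preceq C'(A+B)$. Now apply {\sc Step 2} to $C'(F+2G_1)$ on the open subset of $W$ where it is $C^2$.
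\end{proof}

The next two lemmas show that a majorant can be made $C^1$ on an open set where the field to be dominated is locally bounded.

\begin{lemma}\label{cont}
Let $W$ be an open dense definable subset of an open definable set $O\subset\R^n$. Let $U:W\to\R^m$ be bounded, definable and $C^1$. Let $P\succeq0$ be a definable matrix field on $W$, locally bounded on $O$, with $\|Pv\|\le\|DUv\|$ for all $v$. Then there are a continuous definable field $A\succeq0$ on $O$ and a function $G\in\LC_n$ such that $P\preceq A\preceq\nabla^2G$ a.e.\ on $O$.
\end{lemma}
\begin{proof}
For $z\in O$, let $K(z)$ be the set of limits of $P(z_j)e_j$, where $W\ni z_j\to z$ and $\|e_j\|\le1$. The map $K$ is definable and locally bounded, and its graph is closed in $O\times\R^n$. Call an open definable set $O'\subset O$ \emph{good} if some bounded definable $C^1$ map $V$ on $O'$ satisfies
\begin{equation}\label{strict}
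|\langle\omega,v\rangle|<\|DV(z)v\|\qquad(\omega\in K(z),\ \|v\|=1)
\end{equation}
for all $z\in O'$. For a given $V$, condition \eqref{strict} is open in $z$.

We show that finitely many good sets cover $O$. By induction on dimension, it is enough to cover a cell $\iota(D)\subset O$ up to a subset of smaller dimension, where $\iota(x)=(x,\gamma(x))$ is $C^2$ and $D\subset\R^d$ is open. Choose definably a frame $\omega_1(x),\dots,\omega_n(x)$ of $K(\iota(x))$. Also choose definably points $\zeta_i(x,t)\in W$ and vectors $e_i(x,t)$ of norm at most one, with $\zeta_i\to\iota(x)$ and $P(\zeta_i)e_i\to\omega_i(x)$ as $t\downarrow0$. Put $V_i(x)=\lim_{t\downarrow0}U(\zeta_i(x,t))$. By Lemma~\ref{limit}, for a.e.\ $x$ and all $\xi\in\R^d$,
$$|\langle\omega_i,D\iota\,\xi\rangle|=\lim_{t\downarrow0}|\langle P(\zeta_i)e_i,D_x\zeta_i\,\xi\rangle|\le\lim_{t\downarrow0}\|DU(\zeta_i)D_x\zeta_i\,\xi\|=\|DV_i\,\xi\|.$$
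Let $\beta(u)=u/\sqrt{1+\|u\|^2}$ and $R(x)=\max\{\|\omega\|\colon\omega\in K(\iota(x))\}$. For $z=(x,y)$ put
$$V(z)=C\big(V_1(x),\dots,V_n(x),\ \beta(R(x)(y-\gamma(x))),\ \beta(z)\big).$$
This map is bounded, and it is $C^1$ for $x$ in an open dense subset of $D$. If $\omega\in K(\iota(x))$ and $v=D\iota\,\xi+(0,\nu)$, then $|\langle\omega,v\rangle|\le2\sum_i\|DV_i\,\xi\|+R\|\nu\|$. So for large $C$, \eqref{strict} holds at $\iota(x)$ for a.e.\ $x$; the component $\beta(z)$ makes the inequality strict. By openness we obtain the required good set.

On a good set, $P\preceq|DV|$ by \eqref{loewner}. Join the finitely many fields $|DV|$ by a partition of unity to get $A$. To get $G$, apply Proposition~\ref{dom}{\bf (a)} to each $V$, extended by zero, and add the results.
\end{proof}

For fine approximation of convex functions without definability, see \cite{Az}. To stay within the structure we use a Moreau envelope with a variable parameter.

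\begin{lemma}\label{smooth}
Let $G:\R^n\to\R$ be convex and definable. Let $A\succeq0$ and $\delta>0$ be continuous and definable on an open set $O$, and let $\nabla^2G\succeq A+I$ a.e.\ on $O$. Then there is a convex definable function $\widetilde G$ on $\R^n$ such that
\begin{itemize}
\item[{\bf (a)}] on $O$, $\widetilde G$ is $C^1$, $|\widetilde G-G|\le\delta$, and $\nabla^2\widetilde G\succeq A$ a.e.;
\item[{\bf (b)}] at each point outside $O$, $\widetilde G$ and $G$ have the same value and the same directional derivatives.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume that $\delta\le\dist(\cdot,\R^n\setminus O)^2$. For a definable $C^2$ function $\epsilon>0$ on $O$, put $\widetilde G=G$ outside $O$ and
$$\widetilde G(x)=\min_y\Big\{G(y)+\frac{\|x-y\|^2}{2\epsilon(x)}\Big\}\qquad(x\in O).$$
The minimizer is $y=x-\epsilon p$, where $p\in\partial G(y)$ is continuous in $x$ and $\|p\|\le L(x):=\dist(0,\partial G(x))$. Moreover $\nabla\widetilde G=p-\frac12\|p\|^2\nabla\epsilon$ and $0\le G-\widetilde G\le\epsilon L^2/2$.

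Take $\epsilon$ so small that $y\in O$. Consider a point $x$ near which $p$ is $C^1$, and let dots denote derivatives along a unit vector $v$. Put $\bar v=v-\dot\epsilon p$ and $B=A(y)+\frac12I$, so that $\dot y=\bar v-\epsilon\dot p$. By Lemma~\ref{test}, $G-\frac12\langle B\cdot,\cdot\rangle$ is convex near $y$, and hence $\langle\dot p,\dot y\rangle\ge\langle B\dot y,\dot y\rangle\ge\langle B\bar v,\bar v\rangle-2\epsilon\langle B\bar v,\dot p\rangle$. Therefore
\begin{align*}
\langle\nabla^2\widetilde Gv,v\rangle&=\langle\dot p,\dot y\rangle+\epsilon\|\dot p\|^2-\tfrac12\|p\|^2\ddot\epsilon\\
&\ge\langle B\bar v,\bar v\rangle-\epsilon\|B\bar v\|^2-\tfrac12L^2\|\nabla^2\epsilon\|.
\end{align*}
As $(\epsilon,\nabla\epsilon,\nabla^2\epsilon)\to0$, the last expression tends to $\langle A(x)v,v\rangle+\frac12$, uniformly in $v$ and locally uniformly in $x\in O$. So Lemma~\ref{tiny} provides an $\epsilon$ for which {\bf (a)} holds. Then {\bf (b)} follows from the bound on $\delta$, and $\widetilde G$ is convex by Lemma~\ref{test}.
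\end{proof}

\section{A one-sided estimate for the Hessian}\label{Sec:4}

In this section $F$ is definable and lower-$C^1$ on an open set $N\subset\R^n$, and we write $p=\nabla F$, $H=\nabla^2F$. A \emph{pair} $(U,W)$ consists of an open dense definable set $W\subset N$ on which $F$ is $C^2$, and a definable $C^1$ map $U$ on $W$ that is locally bounded on $N$ and has $p$ among its components. Thus $\|Hv\|\le\|DUv\|$. We \emph{refine} a pair by shrinking $W$ and appending components to $U$.

\begin{theorem}\label{gain}
There is a pair $(U,W)$ with the following property. If $x_j\in W$ converge to a point of $N$, and $v_j$ are unit vectors with $\|DU(x_j)v_j\|\to\infty$, then
\begin{equation}\label{gaineq}
\liminf_{j\to\infty}\frac{\langle H(x_j)v_j,v_j\rangle}{\|DU(x_j)v_j\|}\ge0.
\end{equation}
Every refinement of this pair has the same property.
\end{theorem}

The idea is to record how far the gradient can still travel in a direction that violates monotonicity. This quantity is small by \eqref{submon}, yet it changes at unit speed in that direction. Its square root is then a bounded function with a very large derivative. The construction resembles the width functions of Alberti, Cs\"ornyei and Preiss \cite{ACP}, but it uses pairs of points instead of curves, which keeps it definable.

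\begin{proof}
The last assertion follows from $\|Hv\|\le\|DUv\|$: a sequence that violates \eqref{gaineq} for a refinement has a subsequence that violates it for $(U,W)$.

{\sc Step 1}. \emph{Reduction to a claim.} Let $\lambda\ge1$ be a definable function on the open set where $F$ is $C^2$. A \emph{test sequence} is a sequence $x_j$ that converges in $N$ and satisfies $\lambda(x_j)\to\infty$. Below, limits are taken along a fixed free ultrafilter, so that all bounded sequences converge, and ``for large $j$'' means for all $j$ in some member of it. For a pair $(U,W)$ and a test sequence in $W$, set
$$R(U)=\big\{\lim(\lambda w_j,Hw_j)\colon\ \lambda w_j\text{ and }DUw_j\text{ are bounded}\big\}\subset\R^{2n},$$
where $w_j\in\R^n$ and $\lambda,H,DU$ are evaluated at $x_j$. This is a linear subspace, and it can only shrink when components are appended to $U$. Call it \emph{monotone} if $\langle a,b\rangle\ge0$ for all $(a,b)\in R(U)$.

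\smallskip
{\bf Claim.} \emph{Every pair $(U,W)$ has a refinement $(U',W')$ such that, for each test sequence in $W'$, either $R(U)$ is monotone or $R(U')\ne R(U)$.}
\smallskip

Assume the Claim. After $2n$ successive refinements, $R(U)$ is monotone for every test sequence. Indeed, if the last subspace were not monotone, then none of them would be, the dimension would drop each time, and the last one would be $\{0\}$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H$. Carry out these refinements for each of the functions $\lambda=\max\{1,|\lambda_i|\}$ in turn, and let $(U,W)$ be the final pair.

Suppose that \eqref{gaineq} fails. Along a subsequence, $t_j=\|DUv_j\|\to\infty$ and $\langle Hv_j,v_j\rangle\le-\eta t_j$ for some $\eta>0$. Expand $v_j$ in an orthonormal eigenbasis of $H$. Along a further subsequence there is a fixed $i$ for which the $i$th coordinate $c_j$ satisfies $|\lambda_i|c_j^2\ge\eta t_j/n$. Since $|c_j|\le1$ and $|\lambda_ic_j|\le t_j$, we get $\eta t_j/n\le|\lambda_i|\le nt_j/\eta$. For the corresponding $\lambda$, the vectors $w_j=v_j/t_j$ give an element $(a,b)\in R(U)$ with $\langle a,b\rangle\le-\eta^2/n$. This is a contradiction, so it remains to prove the Claim.

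{\sc Step 2}. \emph{Construction of the refinement.} By \eqref{submon}, compactness and definable choice, there is a definable function $\sigma$ with $0<\sigma(t)\le t^2$ such that, for $x,x'\in W$,
\begin{equation}\label{modulus}
x\in N_t,\ \|x'-x\|\le\sigma(t)\ \Longrightarrow\ \langle p(x')-p(x),x'-x\rangle\ge-t^2\|x'-x\|.
\end{equation}
Fix $t_0>0$ such that \eqref{germ} holds on $(0,2t_0]$. Let $\mu(x)\in(0,t_0]$ be the solution of $\lambda(x)\sigma'(\mu)=4$, and put $\mu(x)=t_0$ if there is none. Then $\mu\to0$ along every test sequence.

Choose definably a minimizer $v(x)$ of $\langle H(x)v,v\rangle$ subject to $\lambda(x)\|v\|\le1$ and $\|DU(x)v\|\le1$. Put
$$a=\lambda v,\qquad b=Hv,\qquad\kappa=-\langle a,b\rangle.$$
Then $\|a\|\le1$ and $0\le\kappa\le\|b\|\le1$. Let $\mathcal K(a,r)=\{t(a+z)\colon t\ge0,\ \|z\|\le r\}$, a convex cone. Say that $(s,x')\in[0,\mu(x)]\times W$ is \emph{admissible for $x$} if
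\begin{align}
\|p(x')-p(x)-s\,b(x)\|&\le s\,\kappa(x)/8,\label{ad1}\\
x'-x&\in\mathcal K\big(a(x),\ \kappa(x)/8+\sqrt s\,\big),\label{ad2}\\
\|x'-x\|&\le\sigma(s+\mu(x)).\label{ad3}
\end{align}
For example, $(0,x)$ is admissible. Let $u(x)$ be the supremum of $s$ over all $(s,x')$ admissible for $x$. The function $u$ is definable and $0\le u\le\mu$. Put
$$U'=(U,\ a,\ b,\ \sqrt\mu,\ \sqrt u\,),$$
and let $W'$ be the open subset of $W$ where $U'$ is $C^1$.

{\sc Step 3}. \emph{Proof of the Claim.} Take a test sequence in $W'$ for which $R(U)$ is not monotone. The choice of $v(x)$ gives $\lim\kappa(x_j)>0$, and $\lim(a(x_j),b(x_j))$ belongs to $R(U)$. Suppose that it also belongs to $R(U')$. Then there are $w_j$ and $K$ such that, at $x_j$,
$$\|DU'w_j\|\le K,\qquad\lambda w_j-a\to0,\qquad Hw_j-b\to0.$$
The derivatives of $a$ and $b$ along $w_j$ have norm at most $K$, and that of $\kappa$ at most $2K$. Because $\sqrt\mu$ and $\sqrt u$ are components of $U'$,
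\begin{equation}\label{slow}
|\langle\nabla\mu,w_j\rangle|\le2K\sqrt\mu\to0,\qquad|\langle\nabla u,w_j\rangle|\le2K\sqrt u\to0.
\end{equation}
Fix a large $j$ and write $x=x_j$, $w=w_j$. Functions without an argument are evaluated at $x$.

We first show that every $(s,x')$ admissible for $x$ has $s\le\mu/2$. Let $s>0$. By \eqref{ad1}, $p(x')-p(x)=s(b+z')$ with $\|z'\|\le\kappa/8$, so $x'\ne x$. By \eqref{ad2} and $\sqrt\mu\le\kappa/8$, we have $x'-x=t(a+z)$ with $t>0$ and $\|z\|\le\kappa/4$. Thus $\langle b+z',a+z\rangle\le-\kappa/2$. Since $x\in N_{2\mu}$ and $\|x'-x\|\le\sigma(2\mu)$, \eqref{modulus} gives $s\kappa/2\le4\mu^2\|a+z\|\le8\mu^2$. Hence $s\le16\mu^2/\kappa\le\mu/2$.

Next we show that $(s+\tau,x')$ is admissible for $x-\tau w$ when $\tau>0$ is small. All the terms $o(\tau)$ below come from differentiability at $x$, so they are uniform in $(s,x')$.
\begin{itemize}
\item[(i)] We have $s+\tau\le\mu/2+\tau\le\min\{\mu,\mu(x-\tau w)\}$.
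\item[(ii)] The left side of \eqref{ad1} grows by at most $\tau(\|Hw-b\|+K\mu)+o(\tau)$. The right side grows by at least $\tau(\kappa-2K\mu)/8+o(\tau)$, which is larger because $j$ is large.
\item[(iii)] In \eqref{ad2}, the center $a$ moves by at most $K\tau+o(\tau)$, and $\kappa/8$ changes by at most $K\tau/4+o(\tau)$. The term $\sqrt s$ grows by at least $\tau/(2\sqrt\mu)$. So the new cone contains the old one. The old cone contains $w$, since $\|\lambda w-a\|\le\kappa/8$, and hence it contains $(x'-x)+\tau w$.
\item[(iv)] The left side of \eqref{ad3} grows by at most $\tau\|w\|\le2\tau/\lambda$. By \eqref{slow}, the argument of $\sigma$ grows by at least $\tau/2$. By convexity the right side grows by at least $\sigma'(\mu)\tau/2=2\tau/\lambda$.
\end{itemize}
It follows that $u(x-\tau w)\ge u(x)+\tau$ for small $\tau>0$. Thus $\langle\nabla u(x_j),w_j\rangle\le-1$ for large $j$, which contradicts \eqref{slow}.
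\end{proof}

\section{The decomposition theorem}\label{Sec:5}

Recall that $\Omega_\pm$ is the largest open set on which $\pm f$ is lower-$C^1$.

\begin{theorem}\label{main}
Let $f:\R^n\to\R$ be locally Lipschitz and definable. There are convex definable functions $g,h:\R^n\to\R$ with $f=g-h$ such that the following hold.
\begin{itemize}
\item[{\bf (a)}] $h$ is $C^1$ on $\Omega_+$ and $g$ is $C^1$ on $\Omega_-$.
\item[{\bf (b)}] Let $f=\varphi+g_1-h_1$ with $\varphi$ of class $C^1$ and $g_1,h_1$ convex, not necessarily definable. Then $h$ is $C^1$ on every open set on which $h_1$ is, and $g$ is $C^1$ on every open set on which $g_1$ is.
\item[{\bf (c)}] The closed set $\Sigma=\R^n\setminus(\Omega_+\cup\Omega_-)$ has dimension at most $n-2$, and $\partial g(x)-\partial h(x)=\partial^Cf(x)$ for all $x\notin\Sigma$.
\end{itemize}
\end{theorem}

The cases $\Omega_+=\R^n$ and $\Omega_+=\Omega_-=\R^n$ give the following.

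\begin{corollary}\label{cor}
Let $f:\R^n\to\R$ be definable.
\begin{itemize}
\item[{\bf (a)}] $f=\varphi+g$ with $\varphi$ of class $C^1$ and $g$ convex if and only if $f$ is lower-$C^1$. One can then take both terms definable and $\varphi$ concave.
\item[{\bf (b)}] $f$ is a difference of two convex definable $C^1$ functions if and only if $f$ is $C^1$.
\end{itemize}
\end{corollary}

We prove the theorem by turning lower-$C^1$ functions into lower-$C^2$ functions, one stratum at a time. The next lemma treats a flat stratum. We write $z=(x,y)\in\R^d\times\R^{n-d}$, where $0\le d<n$, and $\rho=\|y\|$.

\begin{lemma}\label{local}
Let $F$ be definable and lower-$C^1$ on an open set $N$, and lower-$C^2$ on $N\setminus X$, where $X=N\cap\{y=0\}$. There are an open definable set $N'\subset N$ with $\dim(X\setminus N')<d$, and a definable $C^1$ function $\Psi$ on $N'$, such that $\Psi$ and $F+\Psi$ are lower-$C^2$ on $N'$.
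\end{lemma}
\begin{proof}
Write $X=D\times\{0\}$. Take a pair $(U,W)$ as in Theorem~\ref{gain}, refined so that $W\cap X=\emptyset$ and $y/\sqrt\rho$ is among the components of $U$. Let $q_1\le\dots\le q_n$ be the eigenvalues of $|DU|$, with orthonormal eigenvectors $e_1,\dots,e_n$, and put $q_0=0$. For $v\in\{0\}\times\R^{n-d}$ we have $\|DUv\|\ge\frac12\rho^{-1/2}\|v\|$. Hence $q_{d+1}\ge\frac12\rho^{-1/2}$.

{\sc Step 1}. \emph{For a.e.\ $x\in D$, the function $q_d$ is bounded near $(x,0)$.}

Otherwise $d\ge1$, and for $x$ in an open set we can choose definably $\zeta(x,t)\in W$ with $\zeta\to(x,0)$ and $q_d(\zeta)\to\infty$ as $t\downarrow0$. Apply Lemma~\ref{limit} to $\zeta$ and $U\circ\zeta$. For a.e.\ such $x$, the matrix $D_x\zeta$ tends to the inclusion of $\R^d$ in $\R^n$, and $DU(\zeta)D_x\zeta$ stays bounded. By the min-max principle $q_d(\zeta)$ stays bounded, a contradiction.

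{\sc Step 2}. Let $m\ge0$ be the smallest function with $H=\nabla^2F\succeq-mI$. Put
$$T=(1+m)/\rho,\qquad\pi_i=\min\{q_i,T\},\qquad P_0=\sum_i\pi_ie_ie_i^T.$$
Since $F$ is lower-$C^2$ on $N\setminus X$, the field $P_0$ is locally bounded there. We claim that for each $\bar z\in X$ and $\eta>0$,
\begin{equation}\label{form}
H\succeq-\eta P_0-2q_dI\quad\text{at all points of $W$ near $\bar z$}.
\end{equation}
Write $v=v_0+v_1$, where $v_0$ is the orthogonal projection of $v$ on the span of $e_1,\dots,e_d$. As $\|Hv_0\|\le q_d\|v_0\|$, we have $\langle Hv,v\rangle\ge\langle Hv_1,v_1\rangle-2q_d\|v\|^2$.

Consider any sequence in $W$ tending to $\bar z$. Pass to a subsequence along which all ratios of $\pi_{d+1},\dots,\pi_n,T$ converge in $[0,\infty]$. Put two indices $i,l>d$ in the same group if $\pi_i/\pi_l$ has a finite positive limit. If $i<l$ lie in different groups, then $\pi_i=o(\pi_l)$, so eventually $\pi_i=q_i$, and
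$$|\langle He_i,e_l\rangle|\le q_i=o(\sqrt{\pi_i\pi_l}).$$

Now let $v$ be a unit vector in the span of the eigenvectors of one group. If the $\pi_i$ of this group are comparable to $T$, then $\langle Hv,v\rangle\ge-\rho T\ge-o(1)\langle P_0v,v\rangle$. Otherwise $\pi_i=q_i\to\infty$ in this group, and $\|DUv\|$ is comparable to $\langle P_0v,v\rangle$. Then Theorem~\ref{gain}, applied to the worst $v$ at each point, gives the same bound. Summing over the groups, we get $\langle Hv_1,v_1\rangle\ge-o(1)\langle P_0v_1,v_1\rangle$ uniformly in $v_1$. This proves \eqref{form}.

{\sc Step 3}. Put $P=(1+\|U\|^2)^{-3/2}P_0$. Since $U$ is locally bounded on $N$, statement \eqref{form} also holds for $P$. By compactness there is a definable function $r$ with $0<r(t)\le t^2$ such that $H\succeq-tP-2q_dI$ at the points of $W$ with $x\in D_t$ and $\rho\le r(t)$. Let $\chi$ be the inverse of $r$ near $0$. Taking $t=\chi(\rho)$, we obtain
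\begin{equation}\label{chi}
H\succeq-\chi(\rho)P-2q_dI\quad\text{on $W$, near each point of $X$}.
\end{equation}
By \eqref{germ}, $\chi$ is $C^2$, increasing and concave for small arguments, and $\chi(0+)=0$. For small $\rho$,
\begin{equation}\label{chi2}
\rho\chi'\le\chi,\qquad-\tfrac32\chi'\le\rho\chi''\le0.
\end{equation}
Indeed, if the lower bound on $\rho\chi''$ failed arbitrarily near $0$, it would fail on an interval $(0,\rho_0)$. Then $\rho^{3/2}\chi'$ would be decreasing, and $\chi'$ would not be integrable at $0$.

The bounded map $\widehat U=U/\sqrt{1+\|U\|^2}$ satisfies $\|Pv\|\le\|D\widehat Uv\|$. Lemma~\ref{cont}, with $O=N\setminus X$, gives a field $A$ and a function $G_0\in\LC_n$. Apply Lemma~\ref{smooth} to $G_0+\frac12\|\cdot\|^2$ with $\delta=1$. We obtain a convex definable function $G$ that is $C^1$ on $N\setminus X$ and satisfies $\nabla^2G\succeq P$ a.e.\ there. The oscillation of $G(x,\cdot)$ on $\{\rho\le2\}$ is bounded independently of $x$. So $G(x,\cdot)$ is $L$-Lipschitz on $\{\rho\le1\}$, with $L$ independent of $x$.

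{\sc Step 4}. Put $k(x,y)=G(x,y)-G(x,0)$. For small $\rho>0$ define
$$\Psi=\chi(\rho)\big(k+(7L+2)\rho\big),$$
and let $\Psi=0$ on $X$. For a.e.\ $\bar x\in D$, the function $G(\cdot,0)$ is $C^2$ near $\bar x$ and $q_d$ is bounded near $(\bar x,0)$. We work near such a point, and constants $C$ may depend on it.

We have $|k|\le L\rho$ and $\|\nabla_yk\|\le L$. By \eqref{chi2}, $\Psi=O(\rho\chi)$ and $\nabla\Psi=O(\chi)$ off $X$. Hence $\Psi$ is $C^1$. The function $k(\cdot,y)+C\|\cdot\|^2$ is convex and $|k|\le L\rho$, so comparing values at distance $\sqrt\rho$ gives $\|\nabla_xk\|^2\le C\rho$.

Let $v=(v_x,v_y)$, and let dots denote derivatives along $v$. Then a.e.
$$\langle\nabla^2\Psi v,v\rangle=\chi\ddot k+2\chi'\dot\rho\dot k+k\langle\nabla^2(\chi(\rho))v,v\rangle+(7L+2)\langle\nabla^2(\rho\chi(\rho))v,v\rangle.$$
The Hessian in $y$ of a radial function $\phi(\rho)$ has eigenvalue $\phi''$ in the radial direction and $\phi'/\rho$ in the others. Using \eqref{chi2}, we estimate the four terms:
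\begin{align*}
\chi\ddot k&\ge\chi\langle Pv,v\rangle-C\|v\|^2,\\
|2\chi'\dot\rho\dot k|&\le(2L+1)\chi'\|v_y\|^2+\chi'\|\nabla_xk\|^2\|v_x\|^2,\\
|k\langle\nabla^2(\chi(\rho))v,v\rangle|&\le\tfrac32L\chi'\|v_y\|^2,\\
\langle\nabla^2(\rho\chi(\rho))v,v\rangle&\ge\tfrac12\chi'\|v_y\|^2.
\end{align*}
The terms in $\chi'\|v_y\|^2$ cancel, and $\chi'\|\nabla_xk\|^2\le C\chi$ is bounded. Therefore $\nabla^2\Psi\succeq\chi P-CI$ a.e. By \eqref{chi}, both $\nabla^2\Psi$ and $\nabla^2(F+\Psi)$ are bounded below. Lemma~\ref{test} shows that $\Psi$ and $F+\Psi$ are lower-$C^2$ near $(\bar x,0)$. Take for $N'$ the set of points of $N$ near which $\Psi$ is defined and $C^1$ and both functions are lower-$C^2$.
\end{proof}

\begin{lemma}\label{global}
Let $f:\R^n\to\R$ be locally Lipschitz and definable, and lower-$C^1$ on an open definable set $\Omega$. Then $f=g-h$, where $g,h$ are convex and definable on $\R^n$ and $h$ is $C^1$ on $\Omega$.
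\end{lemma}
\begin{proof}
In the first two steps we assume that $f$ is Lipschitz.

{\sc Step 1}. \emph{There is a Lipschitz definable $C^1$ function $\Phi$ on $\R^n$ such that $\Phi$ and $f+\Phi$ are lower-$C^2$ on $\Omega$.}

For any Lipschitz definable $C^1$ function $\Phi$, let $Y$ be the set of points of $\Omega$ near which $\Phi$ and $f+\Phi$ are not both lower-$C^2$. It is definable, nowhere dense and closed in $\Omega$. Choose $\Phi$ to minimize $d=\dim Y$, and suppose that $Y\ne\emptyset$.

Up to a set of smaller dimension, $Y$ is a finite disjoint union of relatively open definable subsets $X_i$, each a $C^2$ graph $y=\gamma_i(x)$ over an open subset of $\R^d$ after a permutation of coordinates. Flatten $X_i$ by the map $(x,y)\mapsto(x,y-\gamma_i(x))$. In a neighborhood that meets $Y$ only in $X_i$, apply Lemma~\ref{local} to $\Phi$ and to $f+\Phi$, and add the two functions obtained. This gives an open definable set $N_i\subset\Omega$ and a definable $C^1$ function $\Psi_i$ on it, such that $\Psi_i$, $\Phi+\Psi_i$ and $f+\Phi+\Psi_i$ are lower-$C^2$ on $N_i$. Moreover $N_i\cap Y\subset X_i$ and $\dim(X_i\setminus N_i)<d$.

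Put $Y'=Y\setminus\bigcup_iN_i$ and $O=\Omega\setminus Y'$. Then $O$ is open and $\dim Y'<d$. The sets $Y\cap N_i$ form a relatively open partition of $Y\cap O$, so they are closed in $O$. Choose definable $C^2$ functions $\theta_i:O\to[0,1]$, equal to $1$ near $Y\cap N_i$, whose supports in $O$ lie in $N_i$. Each $\theta_i\Psi_i$ is $C^1$ and lower-$C^2$ on $O$. With $\Psi=\sum_i\theta_i\Psi_i$, both $\Phi+\Psi$ and $f+\Phi+\Psi$ are therefore lower-$C^2$ on $O$.

By Proposition~\ref{tools}{\bf (c)} there is a definable $C^2$ function $w$ on $O$ with
$$|\Psi-w|+\|\nabla\Psi-\nabla w\|\le\min\{1,\dist(\cdot,\R^n\setminus O)^2\}.$$
Extended by zero, $\Psi-w$ is Lipschitz and $C^1$ on $\R^n$. The exceptional set of $\Phi+\Psi-w$ lies in $Y'$, which contradicts the choice of $\Phi$.

{\sc Step 2}. Put $F_1=\Phi$ and $F_2=f+\Phi$. The negative parts $P_i=\frac12(|\nabla^2F_i|-\nabla^2F_i)$ are locally bounded on $\Omega$, and $\|P_iv\|\le\|\nabla^2F_iv\|$. Lemma~\ref{cont}, with $U=\nabla F_i$, gives continuous fields $A_i\succeq P_i$ on $\Omega$. Together with Proposition~\ref{dom}{\bf (b)}, it also gives a convex definable $G$ such that both $F_i+G$ are convex and $\nabla^2G\succeq A_1+A_2+I$ a.e.\ on $\Omega$.

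Let $\widetilde G$ be given by Lemma~\ref{smooth} with $O=\Omega$ and $A=A_1+A_2$. Then $\nabla^2(F_i+\widetilde G)\succeq0$ a.e.\ on $\R^n$. The kinks of $F_i+\widetilde G$ are nonnegative on $\Omega$, where it is lower-$C^1$, and elsewhere they equal those of $F_i+G$. By Lemma~\ref{test}, both $g=F_2+\widetilde G$ and $h=F_1+\widetilde G$ are convex, and $h$ is $C^1$ on $\Omega$.

{\sc Step 3}. Let $f$ be only locally Lipschitz. Lemma~\ref{tiny} gives a definable $C^2$ function $\epsilon>0$ on $\R^n$ such that $\epsilon f$ is Lipschitz. Write $\epsilon f=g_0-h_0$ as above. The functions $g_0/\epsilon$ and $h_0/\epsilon$ are lower-$C^2$ on $\R^n$. So their Hessians are $\succeq-m(\|x\|^2)I$ a.e., for some nondecreasing definable $m\ge1$. For large $t_0$, the function $\psi(t)=(t+t_0)^2m(t+t_0)$ is $C^2$ and convex on $[0,\infty)$, and $\psi'\ge m$. Adding $\psi(\|x\|^2)$ to $g_0/\epsilon$ and $h_0/\epsilon$ makes both convex, by Lemma~\ref{test}.
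\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
{\bf (a)} Put $\Omega=\Omega_+\cup\Omega_-$. Let $\theta,1-\theta$ be a definable $C^2$ partition of unity on $\Omega$, with supports in $\Omega_-$ and $\Omega_+$ respectively. Take any decomposition of $f$ given by Lemma~\ref{global}, add $\frac12\|\cdot\|^2$ to both components, and apply Lemma~\ref{smooth} to each with $O=\Omega$ and $A=0$. The difference of the results is a locally Lipschitz definable function $w$ that is $C^1$ on $\Omega$ and equals $f$ elsewhere. We can arrange that $|f-w|\,\|\nabla\theta\|\le1$ on $\Omega$.

Put $f_2=\theta(w-f)$ on $\Omega$ and $f_2=0$ elsewhere, and let $f_1=f+f_2$. The function $f_2$ is continuous and definable, and its gradient is locally bounded on $\R^n$. By restriction to lines, as in Lemma~\ref{test}, it is locally Lipschitz. On $\Omega$ we have $f_1=w+(1-\theta)(f-w)$. Thus $f_1$ and $f_2$ are lower-$C^1$ on $\Omega$. Since $f$ is $C^1$ on $\Omega_+\cap\Omega_-$, we also see that $f_1$ is $C^1$ on $\Omega_-$ and $f_2$ is $C^1$ on $\Omega_+$.

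By Lemma~\ref{global} there is a convex definable function $c$, of class $C^1$ on $\Omega$, such that $f_1+c$ and $f_2+c$ are convex. Take $g=f_1+c$ and $h=f_2+c$.

{\bf (b)} On an open set where $h_1$ is $C^1$, the function $f$ is lower-$C^1$, so this set lies in $\Omega_+$. The same argument applies to $g_1$ and $\Omega_-$.

{\bf (c)} The subdifferential formula holds because $g$ or $h$ is $C^1$ near each $x\notin\Sigma$. Suppose that $\dim\Sigma\ge n-1$. Since $f$ is $C^1$ a.e., there is then a ball on which, after a definable $C^2$ change of coordinates, $\Sigma=\{x_n=0\}$ and $f$ is $C^1$ off $\Sigma$.

The frontier of the graph of $\nabla f$ over $\{x_n\ne0\}$ has dimension at most $n-1$. So for a.e.\ $x'$ the cluster values of $\nabla f$ at $(x',0)$ from either side form a finite set. This set is also connected, hence it is a point. On a smaller ball, $\nabla f$ therefore extends continuously to $\Sigma$ from each side, and the jump $j(x')$ of $\partial_nf$ is $C^1$ and does not change sign. The tangential derivatives do not jump, because $f$ is continuous. Thus $f-\frac12j(x')|x_n|$ is $C^1$, and one of $\pm f$ is lower-$C^1$ on this ball. This contradicts the definition of $\Sigma$.
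\end{proof}

\section{Some examples}\label{Sec:6}

The first two examples concern the hypotheses of Corollary~\ref{cor}{\bf (a)}. For part {\bf (b)}, definability is needed by \cite{Pav}, even among DC functions.

\begin{example}[Definability is needed]\label{ex1}
Let $u(t)=(2-2^{k+1}t)/k$ on $[2^{-k-1},2^{-k})$ for $k\ge1$, and $u=0$ elsewhere. Put $f(x)=\int_0^xu(t)\,dt$. The only discontinuities of $u$ are upward jumps of size $1/k$, so \eqref{submon} holds and $f$ is lower-$C^1$. If $f=\varphi+g$ with $\varphi$ of class $C^1$ and $g$ convex, then the monotone function $g'$ has the same jumps in $[0,1]$. This is impossible, since $\sum1/k=\infty$.
\end{example}

\begin{example}[Clarke regularity is not enough]
Examples of this kind go back to \cite{Sp}. On $\R^2$ let
$$f(x,y)=\begin{cases}|y|,&x\le0,\\ |y|-x^2,&x>0,\ |y|\ge x^2,\\ (x^4-y^2)/(2x^2),&x>0,\ |y|\le x^2.\end{cases}$$
This function is semi-algebraic and locally Lipschitz. Away from the origin it is locally a maximum of two $C^1$ functions. At the origin, $f'(0;v)=|v_2|$ and $\partial^Cf(0)=\{0\}\times[-1,1]$. Thus $f$ is Clarke regular everywhere. However, the points $(x,\pm x^2/2)$ with $x>0$ violate \eqref{submon} for every $\varepsilon<1$. So $f$ is not the sum of a $C^1$ function and a convex function.
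\end{example}

\begin{example}[Codimension two is sharp]
On $\R^2$ let $f(x)=\min\{|x_1|,|x_2|\}-2x_1$. Since $\partial_1f\le-1$ a.e., $f$ has no Clarke stationary point. We have $f=g_0-h_0$ with
$$g_0(x)=|x_1|+|x_2|-2x_1,\qquad h_0(x)=\max\{|x_1|,|x_2|\}.$$
Let $f=g-h$ be any DC decomposition, and put $c=g-g_0=h-h_0$. Near each point other than the origin, $g_0$ or $h_0$ is affine. Hence $c$ is convex on every line that misses the origin, and by continuity $c$ is convex. As $(-1,0)\in\partial g_0(0)\cap\partial h_0(0)$, it follows that $\partial g(0)\cap\partial h(0)\ne\emptyset$. So the origin is critical for every DC decomposition of $f$.
\end{example}

\section{An application to the proximal point algorithm}\label{Sec:7}

Let $f:\R^n\to\R$ be locally Lipschitz and definable, and let $f=g-h$ be as in Theorem~\ref{main}. For $\lambda>0$, the proximal point algorithm of \cite{AN} reads
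\begin{equation}\label{alg}
q^k\in\partial h(x^k),\qquad x^{k+1}=\operatorname*{argmin}_x\Big\{g(x)-\langle q^k,x\rangle+\frac\lambda2\|x-x^k\|^2\Big\}.
\end{equation}
A Lipschitz gradient for $g$ or $h$, as assumed in the whole-sequence convergence results of \cite{W}, would force $-f$ or $f$ to be lower-$C^2$. No such assumption is needed below. The convergence argument, with the conjugate $h^*$ in the energy, follows Liu, Pong and Takeda \cite{LPT}; see also \cite{BB}. Theorem~\ref{main} supplies its hypotheses and turns criticality of the limit into a statement about $f$ itself.

\begin{theorem}
Every bounded sequence generated by \eqref{alg} has finite length and converges to a point $x^*$.
\begin{itemize}
\item[{\bf (a)}] Either $0\in\partial^Cf(x^*)$, or $x^*$ lies in the set $\Sigma$, which depends only on $f$ and has codimension at least two.
\item[{\bf (b)}] If $f$ is lower-$C^1$ near $x^*$, then $f'(x^*;v)\ge0$ for every $v$.
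\end{itemize}
\end{theorem}
\begin{proof}
The function $E(x,q)=g(x)-\langle q,x\rangle+h^*(q)$ is lower semicontinuous and definable. Put $E_k=E(x^{k+1},q^k)$ and $d^k=x^{k+1}-x^k$. Fenchel's inequality and \eqref{alg} give
$$f(x^{k+1})\le E_k\le f(x^k)-\tfrac\lambda2\|d^k\|^2.$$
Hence $E_k-E_{k+1}\ge\frac\lambda2\|d^{k+1}\|^2$, and $E_k$ decreases to a finite limit $E_*$. If some $E_k$ equals $E_*$, the sequence is eventually constant.

Otherwise, note that the points $(x^{k+1},q^k)$ are bounded and that $(-\lambda d^k,-d^k)$ is a Fr\'echet subgradient of $E$ at $(x^{k+1},q^k)$. The Kurdyka--\L ojasiewicz inequality on bounded sets \cite{BDLS} gives a nonnegative increasing concave $C^1$ function $\theta$ on some interval $(0,\varepsilon)$ such that $(1+\lambda)\|d^k\|\,\theta'(E_k-E_*)\ge1$ for large $k$. With $\theta_k=\theta(E_k-E_*)$, concavity yields $\|d^{k+1}\|^2\le C\|d^k\|(\theta_k-\theta_{k+1})$, and so
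$$2\|d^{k+1}\|\le\|d^k\|+C(\theta_k-\theta_{k+1}).$$
Summation gives $\sum\|d^k\|<\infty$.

In both cases, since $q^k-\lambda d^k\in\partial g(x^{k+1})$, every cluster point of $\{q^k\}$ lies in $\partial g(x^*)\cap\partial h(x^*)$. Now {\bf (a)} follows from Theorem~\ref{main}{\bf (c)}. In case {\bf (b)}, $h$ is differentiable at $x^*$ and $\nabla h(x^*)\in\partial g(x^*)$, which gives the assertion.
\end{proof}

\begin{remark}
If $f$ is definable and $C^1$, then $g$ and $h$ are $C^1$, so the boosted algorithm \cite[Algorithm 3.1]{W} applies with $\varphi=0$. Indeed, if $y$ is the point computed from $x$ by \eqref{alg}, monotonicity of $\nabla h$ gives $\langle\nabla f(y),y-x\rangle\le-\lambda\|y-x\|^2$. Its linesearch therefore terminates for every Armijo constant smaller than $\lambda$.
\end{remark}

\section{Conclusion}\label{Sec:8}

We have shown that a locally Lipschitz definable function has a definable DC decomposition in which each component is $C^1$ on the largest open set that the function allows. For definable objectives, the smooth plus convex model is thus the class of lower-$C^1$ functions, and the smooth DC model is the class of $C^1$ functions. In general, critical points that are not stationary can be confined to a set of codimension at least two, but they cannot always be removed.

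The theorem is an existence result for finite-valued functions. We give no bound on the cost of computing the components or their proximal maps. Such bounds for semi-algebraic data, and a version for extended-real-valued objectives, remain open.

\end{document}
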